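# Random Sampling Auctions Need Large Supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Devanur, Hartline and Talwar [6] show that, in a large market with $m$ commodities, a random sampling auction nearly matches the best offer in a class $\mathcal G$ if every supply is at least of order $\log(m|\mathcal G|)$ times the largest demand. We show that this order of supply is needed in the worst case by *every* universally truthful mechanism, even for a constant approximation. For each supply $C$ we construct arbitrarily large markets in which no such mechanism can guarantee more than a $(1+o(1))\,C/\ln|\mathcal G|$ fraction of the best offer's profit, although that offer needs no rationing. The offers are item pricings, the bidders have budgets, and the number of commodities grows with the market. Mechanisms are individually rational, never oversell, and never pay the bidders. Conversely, in large markets random sampling obtains an $\Omega(1/\log|\mathcal G|)$ fraction with no assumption on supply. For every fixed supply, the best possible fraction in large markets is therefore $\Theta(1/\log|\mathcal G|)$.

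**Keywords:** Mechanism Design, Limited Supply, Random Sampling Auctions, Budgets, Lower Bounds.

## 1 Introduction

A seller who does not know which prices to post can learn them from some customers and charge them to the others. With unlimited supply, this idea of Goldberg et al. [12] is nearly optimal as soon as the market is large compared with the logarithm of the number of candidate offers [5]. Borgs et al. [7] and Abrams [1] applied it to a limited supply of one commodity, sold to bidders with budgets. Balcan et al. [6] treated many commodities and general preferences. Their auction has three steps:

1. Split the bidders at random.
2. Find the best offer for each side.
3. Make that offer to the other side, in random order, until supplies run out.

For fixed accuracy and confidence, their guarantee [6, Theorem 8] has two hypotheses when individual payoffs and demands are at most one. The optimal payoff must be $\Omega(\log(m|\mathcal G|))$, and so must the supply of *each* of the $m$ commodities. The first hypothesis is familiar from unlimited supply. The second is much more restrictive, since it excludes a huge market made up of many scarce goods.

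One might suspect that the supply hypothesis is an artifact of sampling. If $\mathcal G$ has one offer, the seller can post it and match the benchmark at any supply. If it has several, a mechanism can read all the bids, see which offer is best, and see which few bidders make the others infeasible. It is also free to give every bidder a personal menu unrelated to $\mathcal G$. We show that this freedom does not remove the hypothesis. Throughout, truthful means truthful for every outcome of the mechanism's coins (Definition 2), and our lower bounds use bidders with budgets.

**A lower bound for all truthful mechanisms.** With $C$ units of each commodity and $N$ item pricings, no mechanism guarantees more than a $(1+o(1))\,C/\ln N$ fraction of the optimal profit, however large that profit is (Theorem 1). Here $o(1)$ refers to $N\to\infty$. For fixed $C$, the number of commodities is polynomial in $N$ and the optimal profit. The theorem implies that no constant fraction can be guaranteed under a supply hypothesis of order $o(\log(m|\mathcal G|))$, even if the payoff hypothesis of [6] holds with an arbitrarily large constant (Corollary 3).

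**Two offers already cause a loss.** With two offers and fixed supply $C$, the worst-case loss remains at least $1/(16C)-o(1)$ of the optimum as the market and the number of commodities grow (Theorem 4).

**A matching upper bound for fixed supply.** With no supply assumption, a one-sided random sampling auction obtains an $\Omega(1/\log N)$ fraction of the optimum, less the payoff of one bidder (Theorem 5).

Earlier lower bounds have other causes. Online packing needs logarithmic supply [2] because the algorithm cannot see future requests, whereas our mechanisms see all bids. Impossibility results for bidders with budgets, or bidders indifferent to payments, concern Pareto efficiency [10] or the optimal allocation [11], which a posted offer need not attain. In our hard instances the benchmark is attained by posting one of $N$ known price lists and serving everyone who wants to buy. Positive results such as Hashimoto's [13] let supplies grow with the market. We know of no earlier proof that incentives alone force a supply hypothesis for this benchmark.

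Our market has $N$ mutually exclusive groups of bidders, as in the secretary lower bound of Babaioff et al. [4], and one offer for each group. Most bidders want a single bundle, and within a group these bundles fit together. About $\ln N$ bidders in a typical group are *flexible*: they accept many bundles, one of which is the bundle they would otherwise have wanted. With high probability some group has no flexible bidder, and its offer is optimal. A flexible bidder can always pose as an ordinary one. So a mechanism that serves a $\rho$ fraction of a group's worth of ordinary bidders must make the same opportunity available to about $\rho\ln N$ flexible ones.

The main work is to show that this number is essentially at most $C$. Following Dobzinski [9], we study the mechanism's menus directly. Any $C+1$ bidders who are served must make matching choices, and each one's menu depends only on the others' bids. We use cylinder intersections, from multiparty communication complexity [3], to show that the menus must make two bidders rank many alternatives in the same order. We then show that this is unlikely, by a bound for a variant of Levine's hat puzzle [8] that extends a Fourier identity of Heilman and Tamuz [14].

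Section 2 gives the model and two probabilistic lemmas. Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 discusses what remains open.

## 2 Preliminaries

There are $m$ commodities and a set $S$ of bidders. An *offer* $g$ is a menu of bundles with nonnegative prices, including the empty bundle at price zero. Bidder $i$ selects a favorite entry, with ties broken by a fixed order. This gives the designer a payoff $p(i,g)\in[0,p_{\max}]$ and uses at most $x_{\max}$ units of each commodity. For profit, the payoff is the price paid. We assume that no outcome has negative payoff, and write $p(A,g)=\sum_{i\in A}p(i,g)$. A set of bidders is *feasible* for $g$ if their selections together fit within the supply.

The benchmark is that of [6].

**Definition 1** *Order $A\subseteq S$ uniformly at random, and let $V(A,g)$ be the expected payoff of the longest prefix that is feasible for $g$. For a finite class $\mathcal G$, let $\mathrm{OPT}_{\mathcal G}=\max_{g\in\mathcal G}V(S,g)$.*

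In our lower bounds every bidder has a publicly known budget of $1$. Her utility is her value minus her payment if the payment is at most $1$, and $-\infty$ otherwise.

**Definition 2** *A* deterministic truthful mechanism *maps bids to bundles and nonnegative payments. It never exceeds the supply, truthful bidding is a dominant strategy, and a truthful bidder is never worse off than by staying out. A* truthful mechanism *is a probability distribution over these.*

We need two lemmas. The first is the standard fact that a random function has small discrepancy on cylinder intersections, a notion from [3].

**Lemma 1** *For integers $k,U\ge2$ there is a function $f:[U]^k\to\{-1,1\}$ with the following property. If $A_1,\dots,A_k\subseteq[U]^k$ and membership in $A_v$ does not depend on coordinate $v$, then for uniform $a\in[U]^k$,*
$$\Big|\mathbf E\Big[f(a)\prod_{v}\mathbf 1_{A_v}(a)\Big]\Big|\le 2\sqrt{k/U}.$$

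**Proof:** Choose $f$ uniformly at random. By Hoeffding's inequality, a given tuple of sets violates the bound with probability at most $2\exp(-2kU^{k-1})$. There are $2^{kU^{k-1}}$ tuples, so with positive probability none does. $\square$

The second lemma says that two random rankings cannot be brought into agreement by restricting each according to the other. Let $Y$ be a finite nonempty set, and let $\succ_1,\succ_2$ be independent, uniformly random linear orders on $[R]\times Y$. For each $r\in[R]$, let $F_1(r)\subseteq Y$ be a function of $\succ_2$, and let $F_2(r)\subseteq Y$ be a function of $\succ_1$. When $F_v(r)$ and $F_v(r')$ are nonempty, write $r>_v r'$ if, under $\succ_v$, the best element of $\{r\}\times F_v(r)$ beats the best element of $\{r'\}\times F_v(r')$.

**Lemma 2** *Let $\Lambda$ be the largest size of a subset of $[R]$ on which all the sets $F_v(r)$ are nonempty and $>_1$ coincides with $>_2$. For $0<\gamma<1$ and $H=\lceil\gamma^{-1}\ln(2R|Y|/\gamma)\rceil$,*
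$$\mathbf E[\Lambda]\le 3\gamma R+8H^2R^{2/3}.$$

The proof is in Appendix A. It matters that the dependence on $|Y|$ is polylogarithmic, since our $Y$ will be much larger than $R$.

## 3 The Lower Bound

Our main theorem is the following.

**Theorem 1** *Let $C\ge1$, $N\ge3$ and $n\ge4C$ be integers. There is a market with $C$ units of each of $m$ commodities, where*
$$\ln m=O\big(\ln N+C\ln(n/C)\big),$$
*and a class $\mathcal G$ of $N$ item pricings, with the following property. For every truthful mechanism there is a profile of bidders with budget $1$ such that*

- *$p_{\max}=x_{\max}=1$ and $\mathrm{OPT}_{\mathcal G}=n$,*
- *the entire set of bidders is feasible for an optimal offer, and*
- *the expected profit of the mechanism is at most*
$$\frac{N}{N-1}\left(\frac{Cn}{\ln(N/\ln N)}+C+1+3\ln N\right).$$

We build the market in Section 3.1, bound what its flexible bidders can be offered in Section 3.2, and prove the theorem in Section 3.3. The first two of these sections also apply to $N=2$, which we treat in Section 3.4.

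### 3.1 The Market

Set
$$k=C+1,\qquad W=nN\binom nk,\qquad R=(c_0W)^{25},\qquad U=4k\cdot64^R,$$
where the integer $c_0$ is a sufficiently large absolute constant. Fix $f$ from Lemma 1, whose bound is now $8^{-R}$. Taking every $A_v=[U]^k$ shows that $\mathbf{Pr}[f(a)=1]\ge1/3$.

**Bidders and options.** The bidders are the pairs $(w,v)\in[N]\times[n]$. We call $w$ the bidder's *group* and $v$ her *position*. A *team* is a set $T$ of $k$ positions, and we identify $[U]^T$ with $[U]^k$ in increasing order. A *certificate* for $T$ is a pair $(r,a)\in[R]\times[U]^T$ with $f(a)=1$. We call $r$ its *index*.

An *option* of bidder $(w,v)$ specifies one certificate for every team containing $v$. Its *index vector* lists the indices of these certificates. If its certificate for $T$ is $(r,a)$, its *label* at $T$ is the triple $(w,r,a)$, encoded in $\ell=\lceil\log_2(NRU^k)\rceil$ bits.

**Commodities.** We identify each option with a bundle that has at most one unit of each commodity. There are three kinds of commodities, all with supply $C$.

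1. Each bidder has a *token*, which belongs to all her options and to no others.
2. For each set $D$ of $C$ positions, one commodity belongs to all options of all bidders with position in $D$.
3. For each team $T$, bit $j\in[\ell]$, and nonconstant $b\in\{0,1\}^T$, there is a commodity $(T,j,b)$. It belongs to an option of $(w,v)$ exactly when $v\in T$ and bit $j$ of the option's label at $T$ equals $b_v$.

Thus $m\le nN+\binom nC+\binom nk\ell2^k$. Since $n\ge2k$, each of $n$, $\binom nC$ and $2^k$ is at most $\binom nk$. Also $\ell=O(WR)$. Hence $m\le(N\binom nk)^{O(1)}$, which gives the bound on $\ln m$ in Theorem 1.

**Lemma 3**

1. *If the $n$ bidders of one group have options whose certificates agree on every team, then these options fit within the supply.*
2. *If options of $k$ distinct bidders fit within the supply, then the bidders belong to one group, their positions form a team, and their certificates for that team are equal.*

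**Proof:** In the first part, each token is used at most once and each commodity of the second kind is used $C$ times. The members of $T$ have equal labels at $T$ and $b$ is nonconstant, so at most $k-1=C$ of them use $(T,j,b)$.

In the second part, the positions are distinct, since otherwise all $k$ bidders would use one commodity of the second kind. So they form a team $T$. If their labels at $T$ differed in bit $j$, these bits would form a nonconstant vector $b$, and all $k$ bidders would use $(T,j,b)$. The labels are therefore equal. $\square$

**Preferences.** A bidder has a ranked set of *acceptable* options. The $j$th from the bottom has value $2j$. A bundle is worth the largest value of an acceptable option that it contains, or zero if it contains none. We use two kinds of types.

- A *simple* bidder has exactly one acceptable option.
- A *flexible* bidder in position $v$ has a *name* $u_{T,v}(r)\in[U]$ for each team $T\ni v$ and index $r$. She also has a linear order $\succ$ on index vectors. An option is acceptable if, for every $T\ni v$, its certificate $(r,a)$ for $T$ satisfies $a_v=u_{T,v}(r)$. She ranks acceptable options by applying $\succ$ to their index vectors, breaking ties by a fixed rule.

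There are finitely many such types, and we use truthfulness only among them.

**Offers.** The item pricing $g_w$ charges $1$ for each token of group $w$, charges $2$ for every other token, and makes the remaining commodities free. Let $\mathcal G=\{g_1,\dots,g_N\}$. Bidders break ties against taking unneeded commodities. Under $g_w$, only group $w$ buys and each buyer pays $1$. Hence $p_{\max}=x_{\max}=1$ and $\mathrm{OPT}_{\mathcal G}\le n$.

**Definition 3** *Given a set $X$ of bidders, draw a profile as follows.*

1. *Independently for each group and team $T$, choose a uniform* planted index *$r_T^*\in[R]$. Then choose independent rows $u_T(r)=(u_{T,v}(r))_{v\in T}$ for $r\in[R]$. The row $u_T(r^*_T)$ is uniform on $f^{-1}(1)$, and the other rows are uniform on $[U]^T$.*
2. *Each bidder's* planted option *uses her group's certificate $(r_T^*,u_T(r_T^*))$ for every team $T$ containing her position.*
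3. *A bidder outside $X$ is simple and accepts her planted option. A bidder in $X$ is flexible, with the names drawn for her group and an independent, uniformly random order.*

Every bidder finds her planted option acceptable. Call a group *clean* if it is disjoint from $X$. If group $w$ is clean, Lemma 3 shows that $S$ is feasible for $g_w$ and that $\mathrm{OPT}_{\mathcal G}=n$.

### 3.2 Analyzing the Menus of a Truthful Mechanism

Fix a deterministic truthful mechanism. Given the other bids, the *menu* of a bidder is the set of her options that are contained in her bundle for at least one type she could report. It does not depend on her own type. She is *served* if her menu contains an acceptable option. She is *admitted* if it contains her planted option. Admitted bidders are served, and for simple bidders the two notions coincide.

**Lemma 4** *A served bidder receives a bundle containing the best acceptable option on her menu. The profit is at most the number of served bidders. If more than $C$ bidders are served, they all belong to one group.*

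**Proof:** All payments lie in $[0,1]$. If the best acceptable option on the menu has value $t$, some report gives utility at least $t-1$. Every option of hers contained in the bundle she receives is on the menu. So if that bundle lacked the best one, her utility would be at most $t-2$, contradicting truthfulness. A bidder who is not served has value zero and so pays nothing. The last claim follows from Lemma 3. $\square$

The main result of this section limits the number of flexible bidders who are admitted.

**Theorem 2** *For every truthful mechanism and every set $X$, the expected number of admitted bidders in $X$ is at most $C+1/n$.*

**Proof:** By averaging, we may assume that the mechanism is deterministic. Suppose more than $C$ bidders of $X$ are admitted. By Lemma 4 they lie in one group, so there are at most $n$ of them and they include a whole team. By Lemma 5 below and a union bound, this has probability at most $N\binom nkW^{-2}=1/(nW)$. The expectation is therefore at most $C+1/W$. $\square$

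**Lemma 5** *Fix a deterministic truthful mechanism, a group, and a team $T$ whose $k$ members in that group all belong to $X$. The probability that all $k$ are admitted is at most $W^{-2}$.*

**Proof:** Refer to the members by their positions, and call two of them $1$ and $2$. Write $r^*$ and $u(1),\dots,u(R)$ for the planted index and rows of this group and team. Condition on all the random choices except $r^*$, $u$, and the orders $\succ_1,\succ_2$. The profile is then a function of $(u,\succ_1,\succ_2)$. It does not depend on $r^*$, because every member of $T$ is flexible.

Write a member's index vector as $(r,y)$, where $r$ is the index for $T$ and $y\in Y=[R]^{\binom{n-1}{C}-1}$ lists her other indices. For $v\in T$, let $F_v(r)$ be the set of $y$ such that the menu of $v$ contains an acceptable option with index vector $(r,y)$ and certificate $(r,u(r))$ for $T$. This set is empty if $f(u(r))=-1$. Define
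$$Q=\{r: F_v(r)\neq\emptyset\text{ for every }v\in T\}.$$
We will use the following property twice:

$$F_v(r)\text{ depends neither on the order of }v\text{ nor on her names }u_v(s),\ s\ne r.\tag{1}$$

Indeed, her menu depends on neither. Nor does the acceptability of an option whose certificate for $T$ is $(r,u(r))$.

*Step 1. Removing the planted row.* If all members are admitted, then $r^*\in Q$. With respect to the uniform distribution, the law of $(r^*,u)$ has density $\mathbf 1[f(u(r^*))=1]/\mathbf{Pr}[f=1]\le3$. Under the uniform distribution, $r^*$ is independent of $Q$. Hence
$$\mathbf{Pr}[\text{all members are admitted}]\le 3\,\mathbf E|Q|/R,\tag{2}$$
where on the right, and for the rest of the proof, all rows of $u$ are independent and uniform.

*Step 2. Bidders 1 and 2 almost always order $Q$ alike.* Define $>_1$ and $>_2$ from $F_1$ and $F_2$ as in Section 2. Call $(r,r')$ a *reversal* if $r,r'\in Q$, $r>_1r'$ and $r'>_2r$.

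Fix distinct $r,r'$, the two orders, and the rows $u(r),u(r')$. Let $A$ be the event, over the remaining rows, that $(r,r')$ is a reversal. Then $A=\bigcap_{v\in T}A_v$, where $A_v$ is a condition on $F_v(r)$ and $F_v(r')$ alone. By (1), $A_v$ does not depend on coordinate $v$ of any remaining row.

We claim that $A$ cannot occur if $f(u(s))=-1$ for all $s\notin\{r,r'\}$. Suppose it does. All members are then served, so by Lemmas 3 and 4 their best options have a common certificate $(s,a)$ for $T$. Each of these options is acceptable to its owner, so $a=u(s)$. Since $f(a)=1$, we have $s\in\{r,r'\}$. If $s=r'$, then $r>_1r'$ shows that bidder 1 has a better acceptable option on her menu. If $s=r$, the same holds for bidder 2. Both are contradictions, which proves the claim.

It follows that
$$\mathbf E\Big[\mathbf 1_A\prod_{s\notin\{r,r'\}}\big(1-f(u(s))\big)\Big]=0.$$
Expand the product. The constant term gives $\mathbf{Pr}[A]$. Every other term contains some factor $f(u(s))$. Conditioning on all rows except $u(s)$ and applying Lemma 1 bounds that term by $8^{-R}$ in absolute value. So $\mathbf{Pr}[A]\le2^R8^{-R}$, and
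$$\mathbf{Pr}[\text{some reversal exists}]\le R^24^{-R}\le1/R.\tag{3}$$

*Step 3. They cannot order a large set alike.* Now fix $u$. By (1), $F_1$ is a function of $\succ_2$ and $F_2$ is a function of $\succ_1$, so Lemma 2 applies. When there is no reversal, $|Q|\le\Lambda$. Take $\gamma=1/(15W^2)$. Since $R|Y|\le R^W$, we have $H=O(W^3\ln R)$. With $R=(c_0W)^{25}$ and $c_0$ large enough, both $8H^2R^{-1/3}$ and $1/R$ are at most $\gamma$. Averaging over $u$ and using (3),
$$\mathbf E|Q|/R\le 1/R+3\gamma+8H^2R^{-1/3}\le5\gamma.$$
By (2), all members are admitted with probability at most $15\gamma=W^{-2}$. $\square$

### 3.3 Analyzing the Profit of a Truthful Mechanism

**Proof:** (of Theorem 1) Let $L=\ln(N/\ln N)$, so that $1\le L\le\ln N$. Put each bidder in $X$ independently with probability $q=1-e^{-L/n}$, and draw the profile as in Definition 3.

Whether a bidder is admitted depends on her planted option, the other bids, and the mechanism's coins. It is therefore independent of whether she belongs to $X$. By Theorem 2,
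$$\mathbf E[\text{number served outside }X]=\frac{1-q}{q}\,\mathbf E[\text{number admitted in }X]\le\frac nL\Big(C+\frac1n\Big)\le\frac{Cn}{L}+1.$$

Let $d_w$ be the number of bidders of $X$ in group $w$. By Lemma 4, at most $C+\max_wd_w$ bidders of $X$ are served. Since $nq\le\ln N$, Jensen's inequality gives
$$\mathbf E\max_wd_w\le\ln\sum_w\mathbf E\,e^{d_w}\le\ln N+(e-1)nq\le3\ln N.$$
The expected number of served bidders is thus at most $Cn/L+C+1+3\ln N$.

The groups are clean independently, each with probability $(1-q)^n=(\ln N)/N$. So some group is clean with probability at least $1-1/N$. Conditioning on this event multiplies our bound by at most $N/(N-1)$. Some profile with a clean group therefore satisfies the resulting bound, and Lemma 4 turns it into a bound on profit. $\square$

We can now compare with the two hypotheses of [6].

**Corollary 3** *For every $\rho\in(0,1)$ and $K\ge1$ there is a constant $c>0$ such that the following holds for every integer $C\ge1$. There are a market with $C$ units of each of $m$ commodities and a class $\mathcal G$ of item pricings such that every truthful mechanism has expected profit less than $\rho\,\mathrm{OPT}_{\mathcal G}$ on some profile of budgeted bidders with*
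$$\frac{\mathrm{OPT}_{\mathcal G}}{p_{\max}}\ge K\ln(m|\mathcal G|)\qquad\textit{and}\qquad\frac{C}{x_{\max}}\ge c\ln(m|\mathcal G|).$$

**Proof:** Apply Theorem 1 with $N=\lceil e^{4C/\rho}\rceil$ and $n=MC$. Then $\ln N\le5C/\rho$, and $\ln(mN)\le c_1C(1/\rho+\ln M)$ for an absolute constant $c_1$. Choose an integer $M\ge50/\rho^2$ with $M\ge Kc_1(1/\rho+\ln M)$. This choice is independent of $C$, and both inequalities hold with $1/c=c_1(1/\rho+\ln M)$.

Moreover, $\ln(N/\ln N)\ge(1-1/e)\ln N\ge2.5\,C/\rho$ and $N\ge55$. So the fraction of the optimum obtained is at most $\frac{55}{54}\big(0.4\rho+\frac{17}{\rho M}\big)<\rho$. $\square$

The payoff hypothesis in [6] is stated for an estimate of $\mathrm{OPT}_{\mathcal G}$, obtained by scaling down $p(S,g)$ when demand exceeds supply. On our profiles this estimate also equals $n$.

### 3.4 Two Offers

**Theorem 4** *Let $n\ge4C$ and consider the market of Section 3.1 with $N=2$. For every truthful mechanism there is a profile with $\mathrm{OPT}_{\mathcal G}=n$ on which its expected profit is at most $\big(1-\frac1{16C}\big)n+5C$.*

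**Proof:** Let $(1-\epsilon)n$ be the least expected number of served bidders over profiles with a clean group. By Lemma 4, $\epsilon\ge0$.

Let $\mathcal D_d$ be the distribution in which $X$ is a uniformly random set of $d$ bidders from group 1. For $d<4C$, let $a_d$ be the probability under $\mathcal D_d$ that a random bidder of group 1 outside $X$ is admitted. Let $b_d$ be the same probability for group 2. Group 2 is clean, so
$$a_d+b_d\ge1-\epsilon-d/n.$$
By exchanging the names of the groups at the outset, we may assume that $a_0\ge(1-\epsilon)/2$.

Making a bidder flexible does not change her menu. So under $\mathcal D_{d+1}$, a random member of $X$ is admitted with probability $a_d$. When she is, at most $C$ bidders of group 2 are served. Hence for $d+1<4C$ we have $b_{d+1}\le1-a_d+C/n$, and therefore
$$a_{d+1}\ge a_d-\beta,\qquad\text{where }\beta=\epsilon+5C/n.$$
On the other hand, Theorem 2 applied to $\mathcal D_{4C}$ gives $4C\,a_{4C-1}\le C+1/n$. Together these give
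$$\frac{1-\epsilon}2-(4C-1)\beta\le\frac14+\frac1{4Cn}.$$
Since $\epsilon/2+1/(4Cn)\le\beta$, we conclude that $\beta\ge1/(16C)$, as required. $\square$

Both lower bounds count served bidders, so they also apply to welfare. Adding a large common constant to the values of all acceptable options leaves the proofs unchanged and makes these values nearly equal. The bounds on the approximation ratio then hold for welfare, up to a factor arbitrarily close to one.

## 4 Random Sampling with Arbitrary Supply

We now show that the dependence on $N$ in Theorem 1 is the right one. In this section the preferences, offers and supplies are arbitrary. The auction is a one-sided version of the one in [6]. It maximizes the expected payoff $V$ itself rather than the estimate used there.

**Definition 4** *The* one-sided random sampling auction *works as follows.*

1. *Put each bidder in $S_1$ or $S_2$ by an independent fair coin. Bidders in $S_1$ receive nothing and pay nothing.*
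2. *Choose $\hat g\in\mathcal G$ maximizing $V(S_1,g)$.*
3. *Visit $S_2$ in random order. Give each bidder her favorite entry of $\hat g$ among those that fit the remaining supply.*

No bidder influences the entries available to her, so the auction is truthful. Given the partition, its expected payoff is at least $V(S_2,\hat g)$.

**Theorem 5** *For any supplies and any class $\mathcal G$ of $N$ offers, the expected payoff of the one-sided random sampling auction is at least*
$$\frac{\mathrm{OPT}_{\mathcal G}}{256\lceil\log_2(16N)\rceil}-\frac{p_{\max}}4.$$

**Proof:** Let $\lambda=\lceil\log_2(16N)\rceil$. We may assume that $\mathrm{OPT}_{\mathcal G}\ge64\lambda p_{\max}$, since otherwise the bound is negative. A *$t$-sample* of $A$ keeps each member independently with probability $t$. Let $\mu_{A,g}(t)$ be the probability that it is feasible for $g$, and let $\tau(A,g)=\int_0^1\mu_{A,g}(t)\,dt$. Subsets of feasible sets are feasible, so $\mu_{A,g}(t)$ is nonincreasing in both $A$ and $t$.

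*Step 1.* We show that
$$p(A,g)\,\tau(A,g)-p_{\max}\le V(A,g)\le p(A,g)\,\tau(A,g).\tag{4}$$
Order $A$ by independent uniform arrival times in $[0,1]$, and suppose $i$ arrives at time $t$. She is in the longest feasible prefix exactly when she and her predecessors form a feasible set. This has probability at most $\mu_{A,g}(t)$, which gives the upper bound. She is in that prefix or immediately follows it with probability $\mu_{A\setminus\{i\},g}(t)\ge\mu_{A,g}(t)$. At most one bidder immediately follows the prefix, which gives the lower bound.

*Step 2.* We show that for each $g$, with probability at least $1-1/(8N)$,
$$\tau(S_1,g)\le8\lambda\,\tau(S,g).\tag{5}$$
The union of $j$ independent $t$-samples is a sample of rate at most $jt$. Hence
$$\mu_{A,g}(jt)\le\mu_{A,g}(t)^j\qquad\text{for integers }j\ge1\text{ with }jt\le1.\tag{6}$$
Write $\tau=\tau(S,g)$, which is positive. If $4\lambda\tau>1$, then (5) is trivial. Otherwise, monotonicity gives $\mu_{S,g}(2\tau)\le1/2$, and so by (6),
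$$\mathbf E\,\mu_{S_1,g}(4\lambda\tau)=\mu_{S,g}(2\lambda\tau)\le2^{-\lambda}.$$
By Markov's inequality, $\mu_{S_1,g}(4\lambda\tau)\le1/2$ except with probability $2^{1-\lambda}\le1/(8N)$. When this holds, (6) gives $\tau(S_1,g)\le4\lambda\tau\sum_{j\ge0}2^{-j}=8\lambda\tau$.

*Step 3.* Let $g^*$ be an optimal offer. A bidder in the feasible prefix of $S$ is also in the feasible prefix of her own part, so $V(S_1,g^*)+V(S_2,g^*)\ge\mathrm{OPT}_{\mathcal G}$. By symmetry, with probability at least $1/2$,
$$V(S_1,\hat g)\ge V(S_1,g^*)\ge\mathrm{OPT}_{\mathcal G}/2.\tag{7}$$
For each $g$ with $p(S,g)\ge32\lambda p_{\max}$, a Chernoff bound gives
$$p(S_2,g)\ge p(S,g)/4\tag{8}$$
except with probability $e^{-2\lambda}\le1/(8N)$.

With probability at least $1/4$, (7) holds, (5) holds for all offers, and (8) holds for all offers to which it applies. In that case $p(S,\hat g)\ge\mathrm{OPT}_{\mathcal G}/2\ge32\lambda p_{\max}$, so (8) applies to $\hat g$. Using (4) twice,
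$$V(S_2,\hat g)+p_{\max}\ \ge\ \frac{p(S,\hat g)\,\tau(S,\hat g)}4\ \ge\ \frac{p(S_1,\hat g)\,\tau(S_1,\hat g)}{32\lambda}\ \ge\ \frac{\mathrm{OPT}_{\mathcal G}}{64\lambda}.$$
The payoff is nonnegative in all other cases, and the theorem follows. $\square$

## 5 Conclusions, Discussion and Open Problems

For general preferences and fixed accuracy, the supply hypothesis of [6] has the best possible order as a function of $m|\mathcal G|$. With any fixed supply and an unrestricted number of commodities, the best truthful guarantee in large markets is a $\Theta(1/\log|\mathcal G|)$ fraction of the best offer, and random sampling attains it.

**Remaining gaps.** When $C$ grows but stays below $\log|\mathcal G|$, Theorems 1 and 5 differ by a factor of order $C$. In Corollary 3, $\log m$ and $\log|\mathcal G|$ have the same order, so the corollary does not separate their roles. We have not determined how the required supply depends on the accuracy.

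**Other models.** Our lower bounds use budgets and truthfulness for every outcome of the coins, both through Lemma 4. They also use the requirement that the supply is never exceeded, since Step 2 of Lemma 5 relies on very unlikely profiles. They do not cover quasi-linear bidders, truthfulness in expectation, or mechanisms that may oversell with small probability.

## References

[1] Z. Abrams. Revenue Maximization When Bidders Have Budgets. In *SODA*, 2006.

[2] S. Agrawal, Z. Wang, and Y. Ye. A Dynamic Near-Optimal Algorithm for Online Linear Programming. *Operations Research*, 62(4), 2014.

[3] L. Babai, N. Nisan, and M. Szegedy. Multiparty Protocols, Pseudorandom Generators for Logspace, and Time-Space Trade-offs. *Journal of Computer and System Sciences*, 45(2), 1992.

[4] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, Secretary Problems, and Online Mechanisms. In *SODA*, 2007.

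[5] M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Mechanism Design via Machine Learning. In *FOCS*, 2005.

[6] M.-F. Balcan, N. Devanur, J. Hartline, and K. Talwar. Random Sampling Auctions for Limited Supply. Technical Report CMU-CS-07-154, Carnegie Mellon University, 2007.

[7] C. Borgs, J. Chayes, N. Immorlica, M. Mahdian, and A. Saberi. Multi-unit Auctions with Budget-Constrained Bidders. In *EC*, 2005.

[8] J. Buhler, C. Freiling, R. Graham, J. Kariv, J. Roche, M. Tiefenbruck, C. Van Alten, and D. Yeroshkin. On Levine's Notorious Hat Puzzle. arXiv:1407.4711.

[9] S. Dobzinski. An Impossibility Result for Truthful Combinatorial Auctions with Submodular Valuations. In *STOC*, 2011.

[10] P. Dütting, M. Henzinger, and M. Starnberger. Auctions with Heterogeneous Items and Budget Limits. arXiv:1209.6448.

[11] S. Fadaei and M. Bichler. Truthfulness with Value-Maximizing Bidders. arXiv:1607.03821.

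[12] A. Goldberg, J. Hartline, and A. Wright. Competitive Auctions and Digital Goods. In *SODA*, 2001.

[13] T. Hashimoto. The Generalized Random Priority Mechanism with Budgets. *Journal of Economic Theory*, 2018.

[14] S. Heilman and O. Tamuz. A Fourier Approach to Levine's Hat Puzzle. arXiv:2503.09042.

## A Proof of the Bound on Common Orders

We derive Lemma 2 from a statement about a hat game. Two players each have an array of random numbers, and each points to entries of her own array after seeing only the other's. The selected entries can be correlated, but only to a limited extent. For a single binary entry, identity (9) below and the use of Cauchy–Schwarz after it appear in [14].

**Lemma 6** *Let $|I|=s$, and let $z_1,z_2$ be independent arrays of independent uniform variables in $[0,1)$, indexed by $I\times Y$. For $r\in I$, let $y_1(r)\in Y$ be a measurable function of $z_2$, and let $y_2(r)\in Y$ be a measurable function of $z_1$. Put $Z_v(r)=z_v(r,y_v(r))$. The probability that $Z_1$ and $Z_2$ put $I$ in the same order is at most $2^s/\sqrt{s!}$.*

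**Proof:** The Fourier coefficients of the law of $(Z_1,Z_2)$ are
$$\nu(\alpha,\beta)=\mathbf E\,e^{2\pi i(\alpha\cdot Z_1+\beta\cdot Z_2)},\qquad\alpha,\beta\in\mathbb Z^I.$$
Fix $J,J'\subseteq I$. Let $\alpha$ range over vectors with support exactly $J$, and $\beta$ over vectors with support exactly $J'$. For $\varphi\in Y^J$, put
$$\chi_{\alpha,\varphi}(z)=\exp\Big(2\pi i\sum_{r\in J}\alpha_r\,z(r,\varphi_r)\Big).$$
Distinct pairs $(\alpha,\varphi)$ give distinct characters, so these functions are orthonormal. Define $\chi_{\beta,\psi}$ for $\psi\in Y^{J'}$ in the same way. Splitting according to the entries selected, and using the independence of $z_1$ and $z_2$,
$$\nu(\alpha,\beta)=\sum_{\varphi,\psi}A(\alpha,\varphi,\psi)\,B(\beta,\varphi,\psi),\tag{9}$$
where
$$A(\alpha,\varphi,\psi)=\mathbf E\big[\chi_{\alpha,\varphi}(z_1)\,\mathbf 1[y_2|_{J'}=\psi]\big],\qquad B(\beta,\varphi,\psi)=\mathbf E\big[\chi_{\beta,\psi}(z_2)\,\mathbf 1[y_1|_J=\varphi]\big].$$
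For each $\psi$, Bessel's inequality gives $\sum_{\alpha,\varphi}|A|^2\le\mathbf{Pr}[y_2|_{J'}=\psi]$. Hence $\sum_{\alpha,\varphi,\psi}|A|^2\le1$, and likewise for $B$. Applying Cauchy–Schwarz to (9) yields $\sum_{\alpha,\beta}|\nu(\alpha,\beta)|^2\le1$.

There are $4^s$ pairs $(J,J')$. So the law of $(Z_1,Z_2)$ has a density on $[0,1)^{2s}$ with $L^2$ norm at most $2^s$. The set on which the two orders agree has Lebesgue measure $1/s!$, and another application of Cauchy–Schwarz finishes the proof. $\square$

**Proof:** (of Lemma 2) Replace each empty $F_v(r)$ by $Y$, which cannot decrease $\Lambda$. Generate $\succ_v$ by ranking the scores $c_v(r,y)+z_v(r,y)$, with higher scores better. Here all variables are independent, $z_v(r,y)$ is uniform in $[0,1)$, and $c_v(r,y)$ is a nonnegative integer with $\mathbf{Pr}[c_v(r,y)\ge j]=(1-\gamma)^j$. Except with probability at most $\gamma$, all these integers are less than $H$.

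Let $y_v(r)$ maximize $c_v(r,\cdot)$ over $F_v(r)$, with ties broken by a fixed order on $Y$, and put $Z_v(r)=z_v(r,y_v(r))$. Call $r$ *tied* if the maximizer is not unique for some $v\in\{1,2\}$.

Consider any fixed set of at least two of the geometric variables. By memorylessness, the probability that a given one is the unique maximum is $1-\gamma$ times the probability that it is a maximum. Summing over the set, the maximum is unique with probability at least $1-\gamma$. Since $F_v(r)$ is independent of $c_v$, the expected number of tied indices is at most $2\gamma R$.

Now condition on $c_1$ and $c_2$. Then $y_1$ is a function of $z_2$ and $y_2$ is a function of $z_1$. Let $s=\lceil7R^{2/3}\rceil$. For any set $I$ of $s$ indices, Lemma 6 applies after we also condition on the entries of $z_1,z_2$ outside $I\times Y$. So the probability that $Z_1$ and $Z_2$ order some set of $s$ indices alike is at most
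$$\binom Rs\frac{2^s}{\sqrt{s!}}\le\left(\frac{2e^{3/2}R}{s^{3/2}}\right)^s\le2^{-s}\le\frac1R.$$

Suppose that there is no such set and that all the integers are less than $H$. Take a set on which $>_1$ and $>_2$ coincide, and divide its untied indices into $H^2$ classes according to the pair $\big(c_1(r,y_1(r)),\,c_2(r,y_2(r))\big)$. For an untied index $r$, the best score in $\{r\}\times F_v(r)$ is $c_v(r,y_v(r))+Z_v(r)$. Within a class, $>_v$ is therefore the order given by $Z_v$, so the class has at most $s-1\le7R^{2/3}$ members. In the exceptional cases we use $\Lambda\le R$. Altogether,
$$\mathbf E[\Lambda]\le2\gamma R+7H^2R^{2/3}+(\gamma+1/R)R\le3\gamma R+8H^2R^{2/3}.\qquad\square$$
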